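# A Short Proof of the Approximation Bounds for Hölder Class with Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

He, Jiao, Lu and Yang (2026) showed that a fixed-width Transformer with Softmax attention, ReLU activations and all residual connections approximates bounded $\alpha$-Hölder maps on $[0,1]^{d_0}$ to $L_2$ accuracy $\varepsilon$ with $\mathcal O(\varepsilon^{-d_0/\alpha})$ blocks. We give a one-page proof that uses no outside result. A single lemma about functions of one variable is applied twice, and between the two applications one attention layer computes a sum. The proof also removes the assumption $d_0>2\alpha$, halves the width, and uses only weights polynomial in $1/\varepsilon$. As a complement, we derive their lower bound $\Omega(\varepsilon^{-d_0/(4\alpha)})$ directly in $L_2$ from the textbook VC-dimension estimate that they use.

## 1 Introduction

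A Transformer block (Vaswani et al., 2017) combines a self-attention layer, which mixes tokens, with a feed-forward layer, which treats each token separately. A basic question of approximation theory is how many such blocks a given accuracy requires. The main theorem of He et al. (2026, Theorem 4.1) states that $\mathcal O(\varepsilon^{-d_0/\alpha})$ blocks suffice for the Hölder class.

Their model is restrictive. The width is fixed, every residual connection is present, and the hidden state has exactly as many entries as the input. No coordinate is free to hold a copy of the input or a running sum, so the usual conversion of a wide network into a deep one is unavailable. Table 1 shows how other approaches relate to this model.

**Table 1.** Approaches to Transformer approximation rates. Input tokens have dimension $d$.

| Reference | Method | Departure from the model of Theorem 4.1 |
|---|---|---|
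| Jiao et al. (2025a) | Constant number of wide blocks | Width grows with $1/\varepsilon$ |
| Jiao et al. (2025b) | Kolmogorov–Arnold representation | Token dimension $2d$, further activations, no feed-forward residuals |
| de Feo (2026); Hong et al. (2026) | Emulate an ordinary network and import its rate | Enlarged tokens |
| He et al. (2026) | Quantization, Softmax separation, value mapping | None |
| **This paper** | **One scalar lemma and a sum** | **None** |

This paper makes two contributions.

***i)* An elementary proof of the upper bound.** The whole network is

$$
g_j(x)=\psi\Big(\varphi(x_j+2j)+\lambda\sum_{i=1}^{d_0}\varphi(x_i+2i)\Big),\qquad j=1,\dots,d_0, \tag{1}
$$

where $\varphi,\psi:\mathbb R\to\mathbb R$ are lookup tables. Two observations make it fit the model.

- *A table can be evaluated in place.* Put all keys above all values and process the keys from the largest down. A number that has been replaced by its value is never touched again, and the output is automatically bounded.
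- *The residual connection labels the output coordinate.* The integer part of the argument of $\psi$ names the grid cell containing $x$. Its fractional part, supplied by the residual connection, names $j$.

***ii)* A direct $L_2$ argument for the lower bound.** The proof in He et al. passes from $L_2$ error to uniform error by treating the two norms as equivalent, which fails for a narrow spike. A short averaging argument avoids this step.

## 2 Related Work

**Universality and Upper Bounds.** Yun et al. (2020) introduced the scheme of quantizing the input, labelling each token with its context, and mapping labels to values. Kajitsuka and Sato (2024) obtained the labels from one Softmax layer. He et al. (2026) combined that layer with residual ReLU constructions for the other two stages. We keep the three stages.

Our middle stage is closest to Jiao et al. (2025a; 2025b), who use attention to average or sum columns. In particular, Jiao et al. (2025b) translate tokens to disjoint ranges, encode them as digits, sum the codes and memorize the result, building on Schmidt-Hieber (2021). That encoding idea is theirs, and superpositions with shifts of a single inner function go back to Sprecher (1965). What we add is its execution at fixed width, with every residual connection and no spare coordinate. Lai and Sun (2026) treat higher smoothness, and de Feo (2026) and Hong et al. (2026) transfer many rates from ordinary networks. All three allow the token dimension to change.

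**Lower Bounds.** Yarotsky (2017) and Shen et al. (2022) bound uniform error from below using bump functions and VC-dimension. Integral norms are treated by Maiorov and Ratsaby (1999), Achour et al. (2022) and Siegel (2023). Lemma 5.3 follows Siegel's combination of shifted grids with the Sauer–Shelah lemma, and we claim no novelty for it.

**Memorization with Residual Networks.** Lin and Jegelka (2018) build piecewise constant functions one interval at a time with narrow residual blocks. Ruiz-Balet and Zuazua (2021) steer data points one at a time while a ReLU leaves a half-space fixed. Lemma 4.6 is a one-dimensional instance of these ideas, arranged so that it also controls the range.

## 3 Preliminaries

**Notations.** Write $[n]=\{1,\dots,n\}$, and let $\mathbf 1_n$ be the all-one column vector. The ReLU $\sigma_R(t)=\max(t,0)$ acts entrywise, and the Softmax $\sigma_S$ acts on each column. Fix any $d,L,K\in\mathbb N_+$ and $\alpha\in(0,1]$, and set $d_0=dL$. Constants in $\mathcal O$, $\lesssim$ and $\gtrsim$ may depend on these parameters, and in Section 5 on the width bound. Asymptotics refer to $\varepsilon\to0$.

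**Target Function Space.** The Hölder class $\mathcal H=\mathcal H^\alpha_{d_0}([0,1]^{d_0},K)$ consists of the maps $f:[0,1]^{d_0}\to\mathbb R^{d_0}$ such that, for all $j,x,x'$,

$$
|f_j(x)|\le K,\qquad |f_j(x)-f_j(x')|\le K\|x-x'\|_2^\alpha .
$$

**Transformer Architecture.** We use the model of He et al. A block is a map $\mathrm{FF}\circ\mathrm{Attn}$ on $\mathbb R^{d\times L}$, where

$$
\begin{aligned}
\mathrm{Attn}(Z)&=Z+\sum_{i}W_O^iW_V^iZ\,\sigma_S\big[(W_K^iZ)^\top W_Q^iZ\big],\\
\mathrm{FF}(Z)&=Z+W_2\,\sigma_R\big[W_1Z+b_1\mathbf 1_L^\top\big]+b_2\mathbf 1_L^\top .
\end{aligned}
$$

The sum runs over heads, and the head size is the common number of rows of $W_K^i,W_Q^i,W_V^i$. The *width* is the larger of the total head size and the number of rows of $W_1$. An attention layer with all $W_O^i=0$ is the identity and is called *inactive*.

Let $R:\mathbb R^{d_0}\to\mathbb R^{d\times L}$ arrange the coordinates of a vector as a matrix, in any fixed order. The class $\mathcal T_R^D$ consists of the maps

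$$
g(x)=R^{-1}\circ \mathrm{FF}^{(D)}\circ\mathrm{Attn}^{(D)}\circ\cdots\circ\mathrm{FF}^{(1)}\circ\mathrm{Attn}^{(1)}\big(R(x)+E\big),
$$

where $E\in\mathbb R^{d\times L}$ is a positional encoding. As in the main theorem of He et al., there is no input or output embedding.

**Problem Setting.** The error is $\|f-g\|_2=\big(\int_{[0,1]^{d_0}}\|f(x)-g(x)\|_2^2\,dx\big)^{1/2}$. We ask how large $D$ must be, at fixed width, for every $f\in\mathcal H$ to lie within $\varepsilon$ of $\mathcal T_R^D$.

## 4 Approximation Error Upper Bound

**Theorem 4.1 (Upper Bound).** *Let $\varepsilon>0$ and $M=\lceil(2d_0K/\varepsilon)^{1/\alpha}\rceil$. For every $f\in\mathcal H$ there is $g\in\mathcal T_R^D$ with*

$$
\|f-g\|_2<\varepsilon,\qquad D=d_0M+d_0M^{d_0}=\mathcal O(\varepsilon^{-d_0/\alpha}).
$$

*The network has width $2d$ and one active attention layer, which has a single head of size one.*

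*Proof Sketch.* Full proofs are in Appendix A.

**Step 1. Reduction.** It suffices to take prescribed constant values on grid cells and stay bounded between them (Lemma 4.5).

**Step 2. Lookup.** A scalar table with $n$ entries costs $n$ feed-forward layers (Lemma 4.6).

**Step 3. Assembly.** Two such tables and one sum give the network (1) (Proposition 4.7). ∎

**Remark 4.2 (Strength).** Theorem 4.1 contains the original theorem, including its bounded width and single active attention layer. The original assumes $d_0>2\alpha$ and has width $4d$. Its value mapping also has weights exceeding $\exp(M^{4d_0})$ on a grid with $M$ points per axis. All weights here are $\mathcal O(M^3+M^{2d_0})$.

**Corollary 4.3 (Depth–width Trade-off).** *For each integer $1\le w\le d_0M^{d_0}$, the same accuracy is attained with width $W'=2dw$ and $D'=\lceil d_0M/w\rceil+\lceil d_0M^{d_0}/w\rceil$ blocks. Hence $D'W'=\mathcal O(\varepsilon^{-d_0/\alpha})$, with no additional embedding layers.*

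### 4.1 From Hölder Class to Piecewise Constant Functions

**Definition 4.4 (Cells).** Let $\eta=1/(2M^2)$. For $a\in[M]$ and $m\in[M]^{d_0}$, put

$$
J_a=\Big[\frac{a-1}M,\frac{a-\eta}M\Big],\qquad Q_m=J_{m_1}\times\cdots\times J_{m_{d_0}} .
$$

**Lemma 4.5 (Reduction).** *Let $f\in\mathcal H$. If a measurable map $g:[0,1]^{d_0}\to[-K,K]^{d_0}$ equals $f(m/M)$ on each $Q_m$, then $\|f-g\|_2<2d_0KM^{-\alpha}$.*

### 4.2 From Piecewise Constant Functions to Standard Transformers

**Lemma 4.6 (Lookup).** *Let $y_1,\dots,y_n\in[p,q]$, and let $I_1,\dots,I_n\subset(q,\infty)$ be pairwise disjoint compact intervals, possibly single points. There is a function $\varphi:\mathbb R\to\mathbb R$ with*

$$
\varphi=y_k\ \text{ on } I_k\quad(k\in[n]),\qquad \varphi\big([p,\infty)\big)\subseteq[p,q],
$$

*whose entrywise action on $\mathbb R^{d\times L}$ is a composition of $n$ feed-forward layers of width $2d$.*

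**Proposition 4.7 (Exact Realization).** *Given vectors $Y_m\in[-K,K]^{d_0}$ for $m\in[M]^{d_0}$, there is a Transformer with the architecture of Theorem 4.1 that equals $Y_m$ on each $Q_m$ and maps $[0,1]^{d_0}$ into $[-K,K]^{d_0}$.*

### 4.3 Simplifications in the Construction

***i)* No Softmax estimate.** He et al. separate contexts using a projection lemma, a separation lemma for the Boltzmann operator, and a chain of bounds on attention scores. Here Softmax is evaluated only at the zero matrix, and separation is the uniqueness of a digit expansion.

***ii)* One kind of feed-forward layer.** Their value mapping is built separately from their quantizer. It marks matching coordinates, tests whether a whole token is marked, erases the unwanted marks, and finally removes an offset. Lemma 4.6 replaces both modules.

***iii)* No separate analysis between cells.** The range condition in Lemma 4.6 bounds the output on the whole cube. There is no need to propagate matrix norms through the network or to add a clipping layer.

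***iv)* No workspace.** The digit construction of Jiao et al. (2025b) doubles the token dimension and translates the columns a second time after summing. In (1), the residual term already distinguishes the entries.

## 5 Approximation Lower Bound with VC-dimension

Let $\operatorname{sgn}t=1$ for $t>0$ and $\operatorname{sgn}t=-1$ otherwise. For a class $\mathcal G$ of real functions, $\operatorname{VCdim}(\mathcal G)$ is the largest size of a set on which $\{\operatorname{sgn}g:g\in\mathcal G\}$ realizes every sign pattern. Unlike Section 4, this section uses two outside results. One is the Sauer–Shelah lemma: a class of VC-dimension $V$ realizes at most $\sum_{i\le V}\binom Ni$ sign patterns on $N$ points. The other is the following estimate, which He et al. also quote.

**Theorem 5.1 (Anthony and Bartlett, 1999, Theorem 8.14).** *Consider a binary function class with $\omega$ real parameters. Suppose its value can be computed from the parameters and the input in at most $t$ steps, each an arithmetic operation, an evaluation of $\exp$, a jump conditioned on a comparison of reals, or a binary output. Then its VC-dimension is at most $t^2\omega(\omega+19\log_2(9\omega))$.*

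**Theorem 5.2 (Lower Bound).** *Fix $W\in\mathbb N_+$. Suppose that for every $f\in\mathcal H$, some $g\in\mathcal T_R^D$ of width at most $W$ satisfies $\|f-g\|_2\le\varepsilon$. Let $\mathcal G$ be the class of first output coordinates of networks of this depth and width. Then*

$$
D^4\gtrsim\operatorname{VCdim}(\mathcal G)\gtrsim\varepsilon^{-d_0/\alpha},\qquad\text{so}\qquad D\gtrsim\varepsilon^{-d_0/(4\alpha)}.
$$

*Proof Sketch.* The first inequality is Theorem 5.1 with $t,\omega=\mathcal O(D)$. The second follows from the next lemma. Full proofs are in Appendix B. ∎

**Lemma 5.3 (VC-dimension and $L_2$ Error).** *Let $\mathcal G$ be a class of continuous real functions on $[0,1]^{d_0}$ with finite VC-dimension $V\ge1$. There is a real function $f$, bounded by $1$ and $\alpha$-Hölder with constant $1$, such that $\|f-g\|_2\ge cV^{-\alpha/d_0}$ for all $g\in\mathcal G$. Here $c>0$ depends only on $d_0$ and $\alpha$.*

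## 6 Conclusion

The $\mathcal O(\varepsilon^{-d_0/\alpha})$ block bound follows from two scalar lookup tables and one sum, so it does not need attention weights that depend on the input. We have not narrowed the gap between the exponents $d_0/(4\alpha)$ and $d_0/\alpha$, and we have not revisited the regression application of He et al.

## Appendix A. Approximation Error Upper Bound

**Roadmap.** Sections A.1–A.3 are the entire proof of Theorem 4.1. Section A.4 proves Remark 4.2's weight bound and Corollary 4.3.

### A.1 The Lookup Lemma

*Proof of Lemma 4.6.* Number the intervals $I_k=[l_k,r_k]$ from left to right and set $r_0=q$, so that $r_{k-1}<l_k$. Define

$$
h_k(t)=t+(s_k-1)\,\sigma_R(t-r_{k-1})-s_k\,\sigma_R(t-l_k),\qquad s_k=\frac{y_k-r_{k-1}}{l_k-r_{k-1}} .
$$

This is the identity plus two ReLU units, so applying it entrywise is one feed-forward layer of width $2d$. The function $h_k$ is the identity on $(-\infty,r_{k-1}]$, equals $y_k$ on $[l_k,\infty)$, and is affine in between.

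Let $\varphi=h_1\circ\cdots\circ h_n$. A point of $I_k$ is fixed by $h_n,\dots,h_{k+1}$. It is then sent to $y_k$ by $h_k$, and stays there because $y_k\le r_0$.

Since $p\le y_k\le r_{k-1}$, each $h_k$ maps $[p,\infty)$ into $[p,r_{k-1}]$. The last map applied is $h_1$, so $\varphi([p,\infty))\subseteq[p,q]$. ∎

### A.2 The Transformer

*Proof of Proposition 4.7.* Put $B=M+1$, $\lambda=KB^{d_0}$ and $E=R(2,4,\dots,2d_0)$. Index matrix entries by $j\in[d_0]$ through $R$. For $x\in[0,1]^{d_0}$, entry $j$ initially holds $x_j+2j$.

**Quantization.** The $d_0M$ intervals $2j+J_a$ are disjoint and lie in $(1,\infty)$. Lemma 4.6 with $[p,q]=[0,1]$ gives a function $\varphi$ equal to $aB^{-j}$ on $2j+J_a$. After its $d_0M$ layers, entry $j$ holds $u_j=\varphi(x_j+2j)\in[0,1]$. If $x\in Q_m$, then $u_j=m_jB^{-j}$.

**Summation.** Take one head with $W_K=W_Q=0$, $W_V=\mathbf 1_d^\top$ and $W_O=\lambda L\mathbf 1_d$. All Softmax weights equal $1/L$, so after this layer entry $j$ holds

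$$
z_j=u_j+\lambda\sum_{i=1}^{d_0}u_i\ \ge\ 0 .
$$

If $x\in Q_m$, then $z_j$ equals

$$
z_{m,j}=m_jB^{-j}+K\sum_{i=1}^{d_0}m_iB^{d_0-i}.
$$

The integer part is $K$ times the positive integer with base-$B$ digits $m_1,\dots,m_{d_0}$, so it determines $m$. The fractional part lies in $[B^{-j},B^{1-j})$, so it determines $j$. Thus the $d_0M^{d_0}$ numbers $z_{m,j}$ are distinct, and all exceed $K$.

**Value mapping.** Lemma 4.6 with $[p,q]=[-K,K]$ and the one-point intervals $\{z_{m,j}\}$ gives a function $\psi$ with $\psi(z_{m,j})=(Y_m)_j$. After its $d_0M^{d_0}$ layers, entry $j$ holds $g_j(x)=\psi(z_j)$. Hence $g=Y_m$ on $Q_m$. For every $x\in[0,1]^{d_0}$ we have $z_j\ge0$, and therefore $g_j(x)\in[-K,K]$.

Each feed-forward layer occupies one block. The summation is the attention layer of block $d_0M+1$, and all other attention layers are inactive. ∎

### A.3 Verification of the Error

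*Proof of Lemma 4.5.* For $x\in Q_m$ we have $\|x-m/M\|_2\le\sqrt{d_0}/M$, so $|f_j(x)-g_j(x)|\le K\sqrt{d_0}\,M^{-\alpha}$. The rest of the cube has measure $1-(1-\eta)^{d_0}\le d_0\eta$, and there $|f_j-g_j|\le2K$. Since $4\eta=2M^{-2}\le2M^{-2\alpha}$,

$$
\|f-g\|_2^2\le d_0^2K^2\big(M^{-2\alpha}+4\eta\big)\le3d_0^2K^2M^{-2\alpha}<\big(2d_0KM^{-\alpha}\big)^2 .\qquad∎
$$

*Proof of Theorem 4.1.* Apply Proposition 4.7 with $Y_m=f(m/M)$. By Lemma 4.5, $\|f-g\|_2<2d_0KM^{-\alpha}\le\varepsilon$. ∎

### A.4 Weights and Width

*Weight bound in Remark 4.2.* In the first lookup, all endpoints and values are $\mathcal O(1)$ and $l_k-r_{k-1}\ge\eta/M$. Hence $s_k=\mathcal O(M^3)$. In the second, all endpoints and values are $\mathcal O(B^{d_0})$. Also $l_k-r_{k-1}\ge B^{-d_0}$, because $K$ and the $z_{m,j}$ are distinct multiples of $B^{-d_0}$. Hence $s_k=\mathcal O(M^{2d_0})$. The attention parameters are $\mathcal O(M^{d_0})$. ∎

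*Proof of Corollary 4.3.* In the proof of Lemma 4.6, split the intervals into $\lceil n/w\rceil$ consecutive groups of size at most $w$. For a group $I_k,\dots,I_{k'}$, use the single continuous function that is the identity up to $r_{k-1}$, equals $y_i$ on each $I_i$ in the group, is affine across the gaps, and is constant from $l_{k'}$ on.

This function has at most $2w$ breakpoints, so it is the identity plus at most $2w$ ReLU units. It maps $[p,\infty)$ into $[p,r_{k-1}]$. The same argument therefore proves Lemma 4.6 with $\lceil n/w\rceil$ layers of width $2dw$. Sections A.2 and A.3 then give the stated $D'$ and $W'$, and $D'W'\le8d\,d_0M^{d_0}$. ∎

## Appendix B. Approximation Error Lower Bound

**Roadmap.** Section B.1 converts a VC-dimension bound into an $L_2$ lower bound. Section B.2 applies it to Transformers.

### B.1 From VC-dimension to Error

*Proof of Lemma 5.3.* Let $n=\lceil(16V)^{1/d_0}\rceil$ and $N=n^{d_0}\ge16V$. Divide $[0,1]^{d_0}$ into cubes $C_1,\dots,C_N$ of side $1/n$, with centers $c_i$. Let $\Gamma$ be the union of their boundaries. For $s\in\{\pm1\}^N$, define

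$$
f_s(x)=\tfrac12 s_i\operatorname{dist}(x,\Gamma)^\alpha\qquad(x\in C_i).
$$

Each $f_s$ is bounded by $1$ and $\alpha$-Hölder with constant $1$. Within a cube, this follows from $|a^\alpha-b^\alpha|\le|a-b|^\alpha$. If $x,x'$ lie in different cubes, the segment between them meets $\Gamma$, so both distances to $\Gamma$ are at most $\|x-x'\|_2$.

Put $U=[-\frac1{4n},\frac1{4n}]^{d_0}$ and $\rho=\frac12(4n)^{-\alpha}$. Then $s_if_s(c_i+v)\ge\rho$ for $v\in U$. Suppose that for every $s$ some $g_s\in\mathcal G$ satisfies

$$
\|f_s-g_s\|_2^2\le2^{-d_0}\rho^2/32. \tag{2}
$$

Let $A(s,v)=\{i:\operatorname{sgn}g_s(c_i+v)\ne s_i\}$. Each wrong sign forces a pointwise error of at least $\rho$. The sets $c_i+U$ are disjoint and have volume $2^{-d_0}/N$, so

$$
\frac1{\operatorname{vol}U}\int_U|A(s,v)|\,dv\le\frac{2^{d_0}N}{\rho^2}\|f_s-g_s\|_2^2\le\frac N{32}.
$$

We may therefore fix a $v$ for which the average of $|A(s,v)|$ over $s$ is at most $N/32$. By Markov's inequality, at least $2^{N-1}$ vectors $s$ have $|A(s,v)|\le N/16$.

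Such an $s$ is determined by the set $A(s,v)$ together with the sign pattern of $g_s$ on the points $c_i+v$. Each of these has at most $S=\sum_{i\le N/16}\binom Ni$ possibilities, the latter by the Sauer–Shelah lemma. Moreover,

$$
S\le16^{N/16}\sum_{i=0}^N\binom Ni16^{-i}\le(16e)^{N/16}<2^{3N/8}.
$$

Hence $2^{N-1}\le S^2<2^{3N/4}$, which is false because $N\ge16$.

So for some $s$, no member of $\mathcal G$ satisfies (2). Since $n\le2(16V)^{1/d_0}$, we have $\rho\gtrsim V^{-\alpha/d_0}$, and the lemma follows. ∎

### B.2 Counting Operations and Parameters

*Proof of Theorem 5.2.* After padding with zeros, every network of width at most $W$ belongs to one architecture with $W$ heads of size $W$ and $W$ hidden units per block. Each block has a bounded number of parameters and takes a bounded number of the operations allowed in Theorem 5.1. Thus $t,\omega=\mathcal O(D)$, and $V=\operatorname{VCdim}(\mathcal G)\lesssim D^4$. Also $V\ge1$, since the last bias is free.

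Take $f$ from Lemma 5.3. The map $(f,0,\dots,0)$ belongs to $\mathcal H$, so the hypothesis gives $\varepsilon\ge cV^{-\alpha/d_0}$. Therefore $V\gtrsim\varepsilon^{-d_0/\alpha}$. ∎
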